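\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Controllability of a plate with singular masses]{Null controllability of the planar heat equation with singular masses of dimension larger than one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider heat flow in a bounded planar domain of class $C^2$, with a positive $C^2$ conductivity, a bounded nonnegative potential, and a heat capacity given by a finite measure $\mu$ which may be singular. We prove that if the $L^s$-dimension of $\mu$ exceeds one for some $s>1$, then the system is null controllable in every positive time, from any open part of the boundary and from any set of positive mass. This covers plates loaded with von Koch curves or Sierpi\'nski gaskets and, almost surely, the Liouville measure with parameter $\gamma<\sqrt2$. The threshold is sharp: for every $D\in(0,1]$ there is a measure of dimension $D$ for which null controllability fails in small time, even if the whole boundary is controlled. The proof uses a Carleman weight adapted to $\mu$. It is obtained as a fixed point and estimated by an inequality modelled on the Jones--Wolff bound for harmonic measure.
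\end{abstract}

\subjclass[2020]{93B05, 35K05, 35B60, 28A80, 31A15}
\keywords{Null controllability, concentrated masses, fractal measures, propagation of smallness, harmonic measure, Liouville measure.}

\maketitle
\tableofcontents

\section{Introduction and main results}

A heat conductor carrying concentrated masses is one of the simplest hybrid systems. Its control theory grew out of the work of Hansen and Zuazua \cite{HZ} on a string with a point mass. Rods with one mass were studied in \cite{HM,BB}, and Ammari and Bouzidi \cite{AB} treated finitely many masses and variable coefficients. The conclusion of these papers is that masses never prevent a rod from being steered to rest, however short the time.

In this paper we ask the same question for a plate. Points have zero capacity in the plane, so the masses must be spread over larger sets, such as curves or fractals. We shall see that the answer then depends on the dimension of the mass distribution.

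Let $\Omega\subset\R^2=\C$ be a bounded connected open set of class $C^2$. Let $\mu$ be a nonzero finite positive measure on $\Omega$, which represents the heat capacity of the plate and of the attached masses. It need not have full support. The temperature $u(t,z)$ obeys
\begin{equation}\label{sys}
\begin{cases}
\mu\,\partial_tu-\dv(\sigma\nabla u)+qu=f\beta&\text{in }(0,T)\times\Omega,\\
u=h&\text{on }(0,T)\times\partial\Omega,\\
u(0)=u^0.
\end{cases}
\end{equation}
Here $h$ is a boundary control, and $f$ is an internal control acting through a finite positive measure $\beta$ on $\Omega$. Throughout the paper,
\begin{equation}\label{coef}
\sigma\in C^2(\R^2),\quad \sigma>0,\qquad q\in L^\infty(\R^2),\quad q\ge0 .
\end{equation}
The state space is $\HH=L^2(\mu)$, and solutions are defined in Subsection \ref{s:wp}. We write $dA$ for area. If $\mu=\varrho\,dA+M\,ds$, with $ds$ the length on a smooth curve, then $u$ is continuous across the curve and its flux jumps by $M\partial_tu$. These are the transmission conditions of \cite{AB}.

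We denote by $\dim\mu$ the supremum of the numbers $d\ge0$ for which there exist $p>0$ and $C$ such that
\begin{equation}\label{dim}
\int\mu(B(z,r))^p\,d\mu(z)\le Cr^{pd},\qquad r>0 .
\end{equation}
This is the limit as $s\downarrow1$ of the lower $L^s$-dimensions (R\'enyi dimensions) of $\mu$. Condition \eqref{dim} holds on average only, so $\mu$ may be far more concentrated near exceptional points. Our first main result is the following.

\begin{theorem}\label{main}
Assume \eqref{coef} and $\dim\mu>1$.
\begin{enumerate}
\item[(a)] Let $\beta\ne0$ satisfy $\dim\beta>1$; for instance, $\beta=\mu|_E$ for any Borel set $E$ with $\mu(E)>0$. There are $C,a>0$ such that, for every $T>0$ and $u^0\in\HH$, there is a control $f$ with
\[
\|f\|_{L^\infty(dt\otimes\beta)}\le C\exp(CT^{-a})\|u^0\|_\HH
\]
for which the solution of \eqref{sys} with $h=0$ satisfies $u(T)=0$.
\item[(b)] Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. For every $T>0$ and $u^0\in\HH$ there is $h\in L^2(0,T;H^{1/2}(\partial\Omega))$, vanishing outside $\Gamma$, for which \eqref{sys} with $f=0$ has a solution with $u(T)=0$.
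\end{enumerate}
\end{theorem}

\begin{corollary}\label{examples}
Under \eqref{coef}, the conclusions of Theorem \ref{main} hold in the following cases.
\begin{enumerate}
\item[(a)] $\mu=\varrho\,dA+\mu_1+\dots+\mu_n$, where $0\le\varrho\in L^s(\Omega)$ for some $s>1$, and $\mu_j(B(z,r))\le Cr^{d_j}$ with $d_j>1$. The $\mu_j$ may be the natural measures on von Koch curves or on Sierpi\'nski gaskets or carpets.
\item[(b)] Almost surely, when $\mu$ is the Liouville measure (Gaussian multiplicative chaos) of the Dirichlet Gaussian free field in $\Omega$, with parameter $0<\gamma<\sqrt2$.
\end{enumerate}
\end{corollary}

The proof uses neither eigenvalue asymptotics nor a gap condition. Take $\sigma=1$ and $q=0$ for simplicity. At a fixed time, the derivatives $U_k=\La^{-k}\partial_t^ku$ of a free solution satisfy, up to an exponentially small remainder, the inequalities
\[
|\Delta U_k|\le\La N\mu,\qquad N=\max_k|U_k| .
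\]
Our central estimate, Theorem \ref{ucp}, states that $\dim\mu>1$ implies
\begin{equation}\label{key}
\max_{\overline\Omega}N\le C\exp(\La^\theta)\int N\,d\beta\qquad\text{with }\theta<1 .
\end{equation}
Because $\theta<1$, this loss is beaten by the dissipation.

A Carleman weight can absorb the measure $\La\mu$ in two ways. It can do so through its Laplacian, at a price nearly equal to the mass absorbed; this alone does not give $\theta<1$. It can also do so through a large gradient, but only where $\mu$ is well spread. The difficulty is that the charge placed on the concentrated part of $\mu$ creates a field of its own, which may cancel the gradient needed elsewhere. We add further charge wherever such a cancellation occurs, by a fixed point argument. An inequality derived from the Gauss--Bonnet formula (Lemma \ref{JW}) then shows that only a small fraction of $\mu$ ever receives a large charge.

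Our second main result shows that the hypothesis $\dim\mu>1$ is sharp.

\begin{theorem}\label{neg}
Let $\sigma=1$ and $q=0$. In each of the following cases there is $T_0>0$ such that, for every $T<T_0$, some $u^0\in\HH$ cannot be steered to zero in time $T$ with $f=0$, even if $h$ acts on all of $\partial\Omega$.
\begin{enumerate}
\item[(a)] $\Omega$ contains the closed unit disc and $\mu=dA+M\,ds$, where $M>0$ and $ds$ is the length on the unit circle. Here $\dim\mu=1$.
\item[(b)] $\Omega$ contains the filled Julia set of $z^2+c$, and $\mu$ is the equilibrium measure of that set. As $c$ varies, $\dim\mu$ takes every value in $(0,1]$.
\end{enumerate}
\end{theorem}

Thus a circular wire destroys small-time controllability, whereas a von Koch wire does not. The measures in (b) are harmonic measures. The threshold in Theorem \ref{main} is therefore the same as in the theorem of Jones and Wolff \cite{JW}, by which planar harmonic measure has dimension at most one.

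We do not claim that every measure with $\dim\mu\le1$ is an obstruction. In particular, the Liouville measures with $\sqrt2\le\gamma<2$ are left open. We have not tried to optimize the exponent $a$.

\medskip

Let us compare these statements with earlier work. In dimension one, rough but absolutely continuous capacities were treated in \cite{AE,MRR}. In higher dimension, the classical results \cite{LR,FI} concern regular coefficients, and they were extended to measurable control sets in \cite{AEWZ}. A mass carried by a smooth interface, or by the boundary, is allowed in \cite{LLR,MMS}, where the equation contains a diffusion term along that hypersurface. System \eqref{sys} has no such term. Theorem \ref{neg}(a) reflects the resulting half-heat behaviour on the circle; compare \cite{Ko}. We have found no null controllability result in the literature for fractal or Liouville heat capacities in the plane.

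Quantitative unique continuation with potentials in Lebesgue spaces is studied in \cite{DZ,CET,MZ} and applied to control in \cite{LT}. These works do not cover singular measures, and a potential of fixed size does not call for the sublinear exponent in \eqref{key}. For eigenfunctions with a measure as weight, qualitative unique continuation is proved in \cite[Appendix A]{Cai}.

Several of our tools have earlier models. Holomorphic weights in the Cauchy formula go back to Carleman \cite{Ca}. Planar weights with many singular points appear in \cite{DF}, and weights adapted to the coefficients in \cite{KT}. Lemma \ref{JW} is a version, for arbitrary charges in an external field, of the lower bound for $\int\log|\nabla G|\,d\omega$ used by Carleson \cite{Cs} and by Jones and Wolff \cite{JW}; there $G$ is the Green function and $\omega$ the harmonic measure. Propagation of smallness from sets of codimension less than one is due to Logunov and Malinnikova \cite{LM} for equations with Lipschitz coefficients. The final telescoping argument is Miller's \cite{Mi}.

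\medskip

The paper is divided as follows. Section \ref{s:2} collects the properties of the mass distributions and defines the solutions. Section \ref{s:3} proves \eqref{key}: it gives an approximate maximum principle, constructs the weight, derives a three-circle inequality, and passes from discs to sets of positive mass. Section \ref{s:4} proves Theorem \ref{main}, Corollary \ref{examples} and Theorem \ref{neg}.

\section{Mass distributions and well-posedness}\label{s:2}

\subsection{Properties of the mass distributions}
We write $\D$ for the open unit disc, $z_Q$ and $\ell_Q$ for the centre and the side of a square $Q$, and
\[
I_s\mu(z)=\int|z-w|^{-s}\,d\mu(w).
\]
The \emph{blow-up} of $\mu$ on a disc $B=B(z_0,R)$ is the measure $\mu^B(E)=\mu(z_0+RE)$, $E\subset\D$. Its mass is not renormalized.

\begin{lemma}\label{meas}
Let $\mu$ be a finite positive measure on a bounded open set.
\begin{enumerate}
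\item[(a)] If $\dim\mu>0$, then $\mu(B(z,r))\le Cr^\alpha$ for some $\alpha>0$.
\item[(b)] The property $\dim\mu>1$ passes to smaller measures, finite sums and bi-Lipschitz images.
\item[(c)] If $\dim\mu>1$, there are $\alpha,p\in(0,1]$, $d\in(1,2)$ and $C_0$ such that, for every disc $B$ of radius at most one, $\mu'=\mu^B+dA|_\D$ satisfies
\begin{equation}\label{H}
\mu'(\D)\ge1,\qquad\mu'(B(z,r))\le C_0r^\alpha,\qquad\int(I_d\mu')^p\,d\mu'\le C_0 .
\end{equation}
\item[(d)] If $\mu\neq0$ and $\dim\mu>1$, there are $d>1$ and a compact subset $K$ of the open set such that $\mu(K)>0$ and $\mu(K\cap B(z,r))\le Cr^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integral in \eqref{dim} is comparable to $\sum_Q\mu(Q)^{1+p}$, where $Q$ runs over a grid of mesh $r$. This gives (a), with $\alpha=pd/(1+p)$, and stability under sums, since by H\"older's inequality one may decrease $p$ in \eqref{dim}. The rest of (b) is clear.

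Suppose that \eqref{dim} holds with $p\le1$ and an exponent $d_0\in(1,2]$, and let $1<d<d_0$. Then
\[
(I_d\mu(z))^p\le C+C\sum_{n\ge0}2^{npd}\mu(B(z,2^{-n}))^p,
\]
so $\int(I_d\mu)^pd\mu<\infty$. The measures $\mu'$ satisfy \eqref{dim} with the same $p,d_0$ and a constant independent of $B$. This proves (c). For (d), take a compact set of positive measure on which $I_d\mu$ is bounded.
\end{proof}

\subsection{Well-posedness}\label{s:wp}
Here we only assume $\dim\mu>0$ and $\dim\beta>0$. The Dirichlet Green function of $-\dv(\sigma\nabla\cdot)+q$ satisfies $0\le G(z,w)\le C\log(C/|z-w|)$. By Lemma \ref{meas}(a), the operator
\[
\mathcal Gv=\int G(\cdot,w)v(w)\,d\mu(w)
\]
is bounded from $\HH$ to $H^1_0(\Omega)\cap C(\overline\Omega)$. By duality, applied in a larger disc, restriction extends to a bounded map $H^1(\Omega)\to L^2(\mu)$. The same holds for $\beta$.

On $\HH$, the operator $\mathcal G$ is Hilbert--Schmidt, positive and injective. Hence $\A=\mathcal G^{-1}$ has an orthonormal basis of eigenfunctions $e_n\in H^1_0(\Omega)\cap C(\overline\Omega)$:
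\[
-\dv(\sigma\nabla e_n)+qe_n=\lambda_ne_n\mu,\qquad 0<\lambda_n\to\infty .
\]
Every finite linear combination $v$ of the $e_n$ satisfies
\begin{equation}\label{sup}
\max_{\overline\Omega}|v|\le C\|\A v\|_\HH .
\end{equation}

A \emph{solution} of \eqref{sys} is a function $u\in L^2(0,T;H^1(\Omega))$ with boundary trace $h$, whose restriction belongs to $C([0,T];\HH)$, such that $u(0)=u^0$ and
\begin{equation}\label{weak}
\frac d{dt}\int uv\,d\mu+\int_\Omega(\sigma\nabla u\cdot\nabla v+quv)\,dA=\int fv\,d\beta,\qquad v\in H^1_0(\Omega).
\end{equation}
The values $u(0)$ and $u(T)$ are understood in $\HH$.

\begin{proposition}\label{wp}
System \eqref{sys} has at most one solution. If $h=0$, $u^0\in\HH$ and $f\in L^\infty(dt\otimes\beta)$, it has one. In that case, if $v^0$ is a finite combination of eigenfunctions and $v(t)=e^{-t\A}v^0$, then
\begin{equation}\label{dual}
\langle u(T),v^0\rangle_\HH=\langle u^0,v(T)\rangle_\HH+\int_0^T\!\!\int f(t)\,v(T-t)\,d\beta\,dt .
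\end{equation}
\end{proposition}

\begin{proof}
Give $H_0^1(\Omega)$ the energy inner product. The functions $e_n/\sqrt{\lambda_n}$ are orthonormal, and their orthogonal complement $Z$ consists of the functions vanishing $\mu$-a.e. Let $F(t)\in H_0^1(\Omega)$ represent the functional $f(t)\beta$. For $h=0$, equation \eqref{weak} means that
\[
u=\sum_nu_n(t)e_n+\Pi_ZF(t),\qquad u_n'+\lambda_nu_n=f_n:=\int fe_n\,d\beta,
\]
where $\Pi_Z$ is the orthogonal projection onto $Z$. This gives uniqueness and \eqref{dual}. Finally, $(u_n^2)'+\lambda_nu_n^2\le f_n^2/\lambda_n$ and $\sum f_n^2/\lambda_n\le\|F\|^2$, so the series converges in the required spaces.
\end{proof}

\section{Propagation of smallness}\label{s:3}

Let $\nu$ be a finite positive measure on an open set $V$. A \emph{$\nu$-system} on $V$ is a finite family of real functions $U_k\in H^1_{\rm loc}(V)\cap C(V)$ whose Laplacians are measures satisfying
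\[
|\Delta U_k|\le N\nu,\qquad N:=\max_k|U_k| .
\]
This notion is conformally invariant when $\nu$ is transported as a measure. In particular, rescaling a disc $B$ to $\D$ turns a $\nu$-system into a $\nu^B$-system. The aim of this section is the following result.

\begin{theorem}\label{ucp}
Let $\mu$ and $\beta\ne0$ be finite positive measures on $\Omega$ with $\dim\mu>1$ and $\dim\beta>1$. There are $\theta\in(0,1)$ and $C$ such that \eqref{key} holds for every $\La\ge1$ and every $\La\mu$-system on $\Omega$ in which each member is either constant or belongs to $H^1_0(\Omega)\cap C(\overline\Omega)$.
\end{theorem}

It suffices to consider large $\La$. We set
\[
L=(\log\La)^2 .
\]
The constants $C,c>0$, and the meaning of ``large'', never depend on the system or on the number of its members.

\subsection{An approximate maximum principle}
The next proposition contains the two ways of absorbing a measure. The part of $\nu$ carried by $S$ is paid for in the exponent. The rest costs nothing, provided that the gradient of the weight dominates the Riesz potential of $\nu$.

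\begin{proposition}\label{maxp}
Fix $\alpha$ and $C_0$, and let $\La$ be large. Let $\nu$ be a measure on $\D$ with $\nu(B(z,r))\le C_0\La r^\alpha$, and consider a $\nu$-system on $\D$ which is continuous on $\overline\D$. Let $F$ be holomorphic in $\D$ with $|F'|\le\La^2$, and let $S\subset\D$ be a Borel set. Assume that either $S=\D$, or there is $\xi\in\C$ with
\begin{equation}\label{grad}
|F'-\xi|\le|\xi|/4\ \text{ on }\D,\qquad L^6(1+I_1\nu)\le|\xi|\ \text{ on }\D\setminus S .
\end{equation}
Then
\[
\max_{\overline\D}N|e^F|\le\exp\big(L^6(1+\nu(S))\big)\max_{1-L^{-1/2}\le|z|\le1}N|e^F| .
\]
\end{proposition}

The proof relies on three estimates for a single function.

\begin{lemma}\label{basic}
Let $U\in H^1_{\rm loc}(\D)\cap C(\D)$ be real, and let $\Delta U$ be a measure such that $|\Delta U|(B(z,r))=O(r^\alpha)$ uniformly in $z$. The following inequalities hold with absolute constants.
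\begin{enumerate}
\item[(a)] If $\omega$ is real, Lipschitz and compactly supported in $\D$, then
\[
\int\omega^2|\nabla U|^2dA\le4\int|\nabla\omega|^2U^2dA+2\int\omega^2|U|\,d|\Delta U| .
\]
\item[(b)] If $\chi\in C_c^\infty(\D)$ and $P$ is holomorphic near $\supp\chi$, then
\[
\max|\chi PU|\le C\sup_{z\in\D}\int\log\frac4{|z-w|}\,|\chi P|\,d|\Delta U|(w)+C\|P(2\nabla\chi\cdot\nabla U+U\Delta\chi)\|_{L^2}.
\]
\item[(c)] If $F$ is holomorphic in $\D$, $F(0)=0$, $|F'-\xi|\le|\xi|/2$ and $|\xi|\ge2$, then
\[
|U(0)|\le C\int_\D\log\Big(1+\frac2{|\xi||w|}\Big)|e^F|\,d|\Delta U|(w)+C\max_{1/2\le|w|\le3/4}|e^FU| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Test $\Delta U$ against mollifications of $\omega^2U$ and use Young's inequality.

(b) Put $v=\chi U$. The functions $P\partial v$ and $\overline Pv$ have compact support, and
\[
\bar\partial(P\partial v)=\tfrac14P\Delta v,\qquad\partial(\overline Pv)=\overline P\partial v .
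\]
Apply the Cauchy--Pompeiu formula twice, and use
\[
\int_\D\frac{dA(\zeta)}{|z-\zeta||\zeta-w|}\le C\log\frac4{|z-w|}.
\]
For almost every $z\in\D$ this gives $|Pv(z)|\le C\int\log\frac4{|z-w|}|P|\,d|\Delta v|(w)$. Expand $\Delta v$, and apply the Cauchy--Schwarz inequality to the terms containing derivatives of $\chi$.

(c) We use Faddeev's fundamental solution $k(\zeta)=\re\int_{-\infty}^\zeta e^ss^{-1}ds$. It is single valued, $k-\log|\zeta|$ is harmonic in $\C$, and $|\nabla k|=|e^\zeta/\zeta|$. Integrate along the ray $s=\zeta+te^{\pm3i\pi/4}$, $t\ge0$, with the sign of $\im\zeta$. On this ray $|s|\ge c(|\zeta|+t)$, whence
\[
|k(\zeta)|\le C|e^\zeta|\log(1+1/|\zeta|).
\]
Let $K=k\circ F$. Since $|F(w)|\ge|\xi||w|/2$, the function $K-\log|w|$ is harmonic in $\D$, and $|K|+|\nabla K|\le C|e^F|$ for $|w|\ge1/2$. Take a cutoff $\chi$ equal to one on $B(0,1/2)$ and supported in $B(0,3/4)$. Then
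\[
2\pi U(0)=\int K\,d\Delta(\chi U)=\int K\chi\,d\Delta U-\int U(2\nabla K\cdot\nabla\chi+K\Delta\chi)\,dA .
\]
The first equality holds at the point $0$ because the logarithmic potential of $\Delta(\chi U)$ is continuous. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{maxp}]
\emph{Step 1: an auxiliary weight.} Let $\mathcal F$ consist of the square $[-1,1)^2$ and of all its dyadic subsquares $Q$ with $\nu(S\cap Q)\ge1/L$. This family contains the ancestors of its members. All its squares have side at least $\La^{-C}$. It therefore occupies at most $L$ generations, and $\#\mathcal F\le1+L^2\nu(S)$. Put
\[
a_Q(z)=(|z-z_Q|^2+\ell_Q^2)^{1/2},\qquad\psi=L^3\sum_{Q\in\mathcal F}\log a_Q,\qquad\Sigma=\sum_{Q\in\mathcal F}\frac1{a_Q}.
\]
Then $\Delta\psi=2L^3\sum\ell_Q^2a_Q^{-4}$. On $\overline\D$ we have
\begin{equation}\label{psi}
|\psi|\le\tfrac12L^6(1+\nu(S)),\qquad|\nabla\psi|\le L^3\Sigma,\qquad\Delta\psi\le2L^3\Sigma^2,\qquad\Sigma\le\La^C .
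\end{equation}
If $w\in Q$, then $|z-w|\le2a_Q(z)$. So $1/a_Q(z)\le2L\int_Q|z-w|^{-1}d\nu(w)$ for every $Q\in\mathcal F$ other than the largest one. Summing over the generations gives
\begin{equation}\label{Sig}
\Sigma\le CL^2(1+I_1\nu).
\end{equation}

We may assume $N\not\equiv0$. Let $z_0$ be a maximum point of $N|e^F|e^\psi$ on $\overline\D$, and normalize $N(z_0)=1$. By \eqref{psi}, it is enough to prove that $|z_0|\ge1-L^{-1/2}$. Suppose the contrary.

\emph{Step 2: localization.} Let $R=\min_{Q\in\mathcal F}a_Q(z_0)<3$. A minimizing square has an ancestor $Q$, possibly itself, with $R/2\le\ell_Q\le R$. For this ancestor $a_Q(z_0)\le3R$. Hence $\Delta\psi(z_0)\ge cL^3R^{-2}$. Define $r$ and $B$ by
\[
r^2\Delta\psi(z_0)=4L,\qquad B=B(z_0,r).
\]
Then $r\le CR/L$, so $\overline B\subset\D$. The disc $B$ meets at most nine dyadic squares with side in $[r,2r)$. Each of them has $a_Q(z_0)\le5r<R$, so none belongs to $\mathcal F$. Thus $\nu(S\cap B)\le9/L$.

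Let $\nu_S$ be the blow-up of $\nu|_S$ on $B$. It satisfies $\nu_S(B(z,s))\le\min(9/L,C_0\La s^\alpha)$. Consequently, for $z\in\D$,
\begin{equation}\label{kato}
\int\log\frac4{|z-w|}\,d\nu_S(w)=\int_0^4\nu_S(B(z,s))\frac{ds}s\le\frac C{\log\La}.
\end{equation}

On $B$ we have $a_Q=(1+O(1/L))a_Q(z_0)$ for all $Q\in\mathcal F$, so $\Delta\psi=4Lr^{-2}+O(r^{-2})$. Solving a Dirichlet problem for the error term, we get
\[
\psi=L|z-z_0|^2/r^2+\re F_0+W\ \text{ on }B,\qquad|W|+r|\nabla W|\le C,
\]
with $F_0$ holomorphic. By \eqref{psi},
\begin{equation}\label{F0}
L/r\le L^2\Sigma(z_0),\qquad|F_0'|\le CL^3\Sigma(z_0)\ \text{ on }B .
\end{equation}
For $\zeta\in\D$ put
\[
F_1(\zeta)=(F+F_0)(z_0+r\zeta)-(F+F_0)(z_0),\qquad U(\zeta)=U_k(z_0+r\zeta),
\]
where $k$ is chosen so that $|U(0)|=1$. The maximality of $z_0$ yields
\begin{equation}\label{gauss}
|e^{F_1}U|\le Ce^{-L|\zeta|^2},\qquad|e^{F_1}|\,|\Delta U|\le Ce^{-L|\zeta|^2}\nu^B .
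\end{equation}

\emph{Step 3: the case $B\subset S$.} Now $\nu^B=\nu_S$. Apply Lemma \ref{basic}(a) with $\omega=\chi_1|e^{F_1}|$, where $\chi_1$ equals one on the annulus $1/2\le|\zeta|\le3/4$ and is supported in $1/4<|\zeta|<1$. Since $|F_1'|\le\La^C$, the $L^2$ norm of $e^{F_1}\nabla U$ on this annulus is at most $\La^Ce^{-L/16}$. Next apply Lemma \ref{basic}(b) with $P=e^{F_1}$, and with $\chi$ equal to one on $B(0,1/2)$ and supported in $B(0,3/4)$. By \eqref{kato} and \eqref{gauss},
\[
1\le C/\log\La+\La^Ce^{-L/16}.
\]
This is false for large $\La$.

\emph{Step 4: the case $B\not\subset S$.} Use \eqref{grad} and \eqref{Sig} at a point of $B\setminus S$. They give $\Sigma(z_0)\le CL^{-4}|\xi|$. By \eqref{F0}, $|F_1'-r\xi|\le r|\xi|/2$ and $r|\xi|\ge2$. Lemma \ref{basic}(c), together with \eqref{kato} and \eqref{gauss}, gives
\[
1\le\frac C{\log\La}+\frac C{|\xi|}\int_{B\setminus S}\frac{d\nu(w)}{|w-z_0|}+Ce^{-L/4}.
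\]
Let $w_*$ be a point of the closure of $B\setminus S$ nearest to $z_0$. By lower semicontinuity, $I_1\nu(w_*)\le L^{-6}|\xi|$. Moreover $|w-w_*|\le2|w-z_0|$ for $w\in B\setminus S$. The middle term is therefore at most $CL^{-6}$, and we reach a contradiction again.
\end{proof}

\subsection{Construction of the weight}
Let $0<\rho<1$ and $0<\kappa\le1/2$. With a positive measure $\eta$ of mass $\kappa$ on $\overline\D$ we associate
\[
\Psi(z)=\frac12\int\log(|z-w|^2+\rho^2)\,d\eta(w),\qquad\Phi(z)=\Psi(z)-\log|z|,
\]
and the field
\[
H(z)=2z\,\partial\Phi(z)=-1+\int g(z,w)\,d\eta(w),\qquad g(z,w)=\frac{z\,\overline{(z-w)}}{|z-w|^2+\rho^2}.
\]
Let $k_\rho(z)=\pi^{-1}\rho^2(|z|^2+\rho^2)^{-2}$, which is a probability density. Then $\Delta\Psi=2\pi k_\rho*\eta$. We also put $\Theta=k_\rho*|H|$.

We look for a charge $\eta$ which is large compared with $\kappa\mu$ wherever $\mu$ is concentrated or the field is weak.

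\begin{proposition}\label{weight}
Let $\mu$ be a measure on $\D$ satisfying \eqref{H}, let $\rho$ be small, and put
\[
\delta=\rho^{(d-1)/4},\qquad b=\delta^{p/4}.
\]
There are a measure $\eta$ of mass $\kappa$ and a Borel set $S\subset\D$ such that
\begin{equation}\label{charge}
\eta\ge c\,\kappa b^{-1}\mu|_S,
\end{equation}
and such that, whenever $w\in\D\setminus S$ and $|z-w|\le2\rho$,
\begin{equation}\label{good}
I_d\mu(w)\le1/\delta,\qquad|H(w)|\ge\delta/2,\qquad|H(z)-H(w)|+\rho\Delta\Psi(z)\le C\delta^2 .
\end{equation}
The constants, and the smallness required of $\rho$, depend only on $\alpha,p,d,C_0$.
\end{proposition}

The key fact is that no charge can screen the external field on most of its own mass.

\begin{lemma}\label{JW}
For every positive measure $\eta$ of mass $\kappa$ on $\overline\D$, one has $\int\log\Theta\,d\eta\ge-\kappa$.
\end{lemma}

\begin{proof}
Consider the smooth function $\phi(x,y)=\Phi(e^{x+iy})$ on the flat cylinder $\R\times(\R/2\pi\mathbb Z)$. We have $|\nabla\phi|=|H|$ and $\Delta\phi\,dx\,dy=\Delta\Psi\,dA$. In particular, $\phi$ is subharmonic and $\int\Delta\phi=2\pi\kappa$.

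The function $\Psi$ is smooth at $0$, and $\Psi-\kappa\log|z|$ is a smooth function of $1/z$ near infinity. Hence the Hessian of $\phi$ is integrable, and $\nabla\phi$ tends to $(-1,0)$ as $x\to-\infty$ and to $(\kappa-1,0)$ as $x\to+\infty$. The level sets of $\phi$ are therefore compact.

Where $\nabla\phi\ne0$, let $\mathcal K=\dv(\nabla\phi/|\nabla\phi|)$ be the curvature of the level line. There
\[
\dv\big(\log|\nabla\phi|\,\nabla\phi\big)=\Delta\phi\,\log|\nabla\phi|+\Delta\phi-\mathcal K|\nabla\phi| .
\]
Integration over the cylinder gives
\begin{equation}\label{GB}
\int\Delta\phi\,\log|\nabla\phi|=-2\pi(1-\kappa)\log(1-\kappa)-\int_{\nabla\phi\ne0}\Delta\phi+\int_{\nabla\phi\ne0}\mathcal K|\nabla\phi| .
\end{equation}
To justify this in the presence of critical points, replace $\log|\nabla\phi|$ by $\frac12\log(|\nabla\phi|^2+\eps^2)$ and let $\eps\to0$. The left side converges monotonically, and the remaining integrand is dominated by the Hessian.

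By the coarea formula, the last term of \eqref{GB} equals $\int_\R\int_{\{\phi=t\}}\mathcal K\,ds\,dt$. By Sard's theorem, almost every level set is a finite union of smooth simple closed curves. We apply the Gauss--Bonnet formula to each of them. A noncontractible curve has total curvature $0$. A contractible curve bounds a disc in which $\phi\le t$, by the maximum principle. So $\nabla\phi$ points out of that disc, and the total curvature is $2\pi$. The last term of \eqref{GB} is thus nonnegative.

The first term on the right of \eqref{GB} is also nonnegative. Hence $\int(k_\rho*\log|H|)\,d\eta\ge-\kappa$, and Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{weight}]
\emph{Step 1: a fixed point.} Let $S_0=\{w\in\D:I_d\mu(w)>1/\delta\}$. By \eqref{H}, $\mu(S_0)\le C_0\delta^p\le C_0b$. Fix a continuous function $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $\eta$ of mass $\kappa$ define
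\[
t_\eta=b+\mathbf 1_{S_0}+\chi(\Theta/\delta),\qquad m=\int t_\eta\,d\mu\in[b,3C_0],\qquad\mathcal T\eta=\frac\kappa m\,t_\eta\,\mu .
\]
For $|w|\le1$ we have
\begin{equation}\label{gb}
|g(z,w)|\le1+(|z-w|^2+\rho^2)^{-1/2}.
\end{equation}
Hence weak-$*$ convergence of $\eta$ implies bounded pointwise convergence of $H$, $\Theta$ and $t_\eta$. So $\mathcal T$ is a continuous self-map of the compact convex set of positive measures of mass $\kappa$ on $\overline\D$. By the Schauder--Tychonoff theorem it has a fixed point $\eta$. We set
\[
S=S_0\cup\{w\in\D:\Theta(w)\le\delta\}.
\]

\emph{Step 2: proof of \eqref{charge}.} Since $t_\eta\ge1$ on $S$, it suffices to show that $m\le Cb$. We have $\int(b+\mathbf 1_{S_0})\,d\mu\le2C_0b$, and we may assume that $m\ge4C_0b$. Then the probability measure $\bar\eta=\eta/\kappa$ gives mass at least $1/2$ to the set $\{\Theta\le2\delta\}$.

From \eqref{gb} and the inequality $k_\rho*|\cdot|^{-1}\le C|\cdot|^{-1}$ we get $\Theta\le2+CI_1\eta$. Moreover $\bar\eta\le3\mu/m$, and on $\D$ we have $I_1\mu\le2I_d\mu$ and $I_d\mu\ge1/4$. Therefore
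\[
\max(1,\Theta)\le Y:=CI_d\mu/m\quad\text{on }\D .
\]
Lemma \ref{JW}, Jensen's inequality and \eqref{H} now give
\[
-1\le\int\log\Theta\,d\bar\eta\le\frac12\log(2\delta)+\frac1p\log\int Y^pd\bar\eta\le\frac12\log(2\delta)+\frac1p\log\frac C{m^{1+p}} .
\]
Thus $m^{1+p}\le C\delta^{p/2}$. As $p\le1$, this implies $m\le Cb$.

\emph{Step 3: proof of \eqref{good}.} Let $w\in\D\setminus S$. The first inequality holds because $w\notin S_0$. Since $m\ge b\ge\delta$ and $\rho^{d-1}=\delta^4$, it implies
\[
\rho^{d-1}I_d\eta(w)\le3\delta^2 .
\]
Let $z\in\C$, $s=|z-w|$ and $w'\in\overline\D$. If $|w-w'|\le2s$, then by \eqref{gb}
\[
|g(z,w')-g(w,w')|\le4/\rho\le C\rho^{-1}s^d|w-w'|^{-d}.
\]
Otherwise $s<1$, and on the segment $[w,z]$ the gradient of $g(\cdot,w')$ is at most
\[
C(|w-w'|^2+\rho^2)^{-1}\le C\rho^{d-2}|w-w'|^{-d}.
\]
Integrating in $w'$, we obtain for all $z$
\[
|H(z)-H(w)|\le C\delta^2(1+|z-w|/\rho)^d .
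\]
Since $d<2$, averaging against $k_\rho(z-w)$ gives $\Theta(w)\le|H(w)|+C\delta^2$. As $\Theta(w)>\delta$, we have $|H(w)|\ge\delta/2$ for small $\rho$. Finally, if $|z-w|\le2\rho$, then $k_\rho(z-w')\le C\rho^{d-2}|w-w'|^{-d}$. So $\rho\Delta\Psi(z)\le C\delta^2$.
\end{proof}

\subsection{The three-circle inequality}
We now combine the two propositions. The result says that Hadamard's convexity holds almost exactly at all frequencies between $\La^{\theta_0}$ and $\La$, for some $\theta_0<1$.

\begin{theorem}\label{three}
Let $\mu$ be a measure on $\D$ satisfying \eqref{H}, and put $\theta_0=1-p(d-1)/256$. Let $\La$ be large and $\La^{\theta_0}\le\tau\le\La$. For every $\La\mu$-system on $\D$ which is continuous on $\overline\D$, the function $M(r)=\max_{|z|\le r}N$ satisfies
\begin{equation}\label{had}
M(1/2)\le2^{\tau/L}\max\big(2^\tau M(1/4),\,2^{-\tau}M(1)\big).
\end{equation}
\end{theorem}

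\begin{proof}
Apply Proposition \ref{weight} with $\rho=\La^{-1/8}$ and $\kappa=L^{-2}$. Note that $\tau\ge\La b^{1/2}\ge\La\delta$. Let $\mathcal M$ be the maximum of $Ne^{\tau\Phi}$ on the annulus $1/4-\rho\le|z|\le1$. We may assume $\mathcal M>0$. We claim that it is not attained at a point $z_0$ with $1/4\le|z_0|\le1-\rho$.

Suppose that it is. Put $B=B(z_0,\rho)$ and $X=\tau\rho^2\Delta\Psi(z_0)$. The form of $k_\rho$ shows that $\Delta\Psi$ is comparable to $\Delta\Psi(z_0)$ on $B$, and that $\rho^2\Delta\Psi(z_0)\ge c(\kappa\rho^4+\eta(B))$. By \eqref{charge}, for large $\La$,
\begin{equation}\label{X}
X\ge L^7\big(1+\La\mu(S\cap B)\big).
\end{equation}
Let $W$ solve $-\Delta W=\tau\Delta\Psi$ in $B$, with $W=0$ on $\partial B$. Then $W(z_0)\ge cX$ and $|\nabla W|\le CX/\rho$. Moreover $\tau\Phi+W=\re F$, where $F$ is holomorphic in $B$ and
\[
F'=\tau H/z+2\partial W .
\]

We check the hypotheses of Proposition \ref{maxp} after rescaling $B$ to $\D$, with $\nu=\La\mu^B$ and with the image of $S\cap B$ as exceptional set. By \eqref{gb} and $X\le C\tau$, the rescaled derivative satisfies $|\rho F'|\le C\tau\le\La^2$. If $B\subset S$, nothing more is needed. Otherwise choose $w\in B\setminus S$ and put $\xi=\rho\tau H(w)/w$. By \eqref{good},
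\[
|\xi|\ge\rho\tau\delta/2\ge\La\rho\delta^2/2,\qquad|\rho F'-\xi|\le C\rho\tau\delta^2+C\rho|\xi|\le|\xi|/4 .
\]
At the image of any $w'\in B\setminus S$, the potential $I_1\nu$ equals
\[
\La\rho\int_B\frac{d\mu(z)}{|z-w'|}\le\La\rho(2\rho)^{d-1}I_d\mu(w')\le2\La\rho\delta^3 .
\]
Since $\La\rho\delta^3\ge1$ and $L^6\delta\to0$, condition \eqref{grad} holds.

Now $N|e^F|=Ne^{\tau\Phi}e^W$. This function is at least $\mathcal Me^{cX}$ at $z_0$. It is at most $\mathcal M\exp(CXL^{-1/2})$ within distance $\rho L^{-1/2}$ of $\partial B$. Proposition \ref{maxp} and \eqref{X} give $cX\le CXL^{-1/2}+X/L$, which is false. The claim is proved.

On $\overline\D$ we have $|\Psi|\le\kappa\log\La=L^{-3/2}$. So, for $1/4\le|z|\le1/2$,
\[
2^\tau N(z)\le\exp(2\tau L^{-3/2})\max\big((1/4-\rho)^{-\tau}M(1/4),\,(1-\rho)^{-\tau}M(1)\big).
\]
For large $\La$ this implies \eqref{had}.
\end{proof}

\begin{corollary}\label{discs}
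Let $\mu$ be as in Theorem \ref{ucp}. There is $\theta_0\in(0,1)$ with the following property. Let $K\subset\Omega$ be compact, let $s>0$, and let $\La$ be large. Every system as in Theorem \ref{ucp} with $\max_{\overline\Omega}N=1$ satisfies
\[
\max_{\overline B(z,\La^{-s})}N\ge\exp(-C\La^{\theta_0}\log\La),\qquad z\in K .
\]
\end{corollary}

\begin{proof}
\emph{Reflection.} Let $\widehat\Omega$ be the double of $\Omega$, a compact connected Riemann surface. Extend $\mu$ evenly, the constant members of the system as constants, and the other members oddly. Near a boundary point, a chart is obtained by mapping a one-sided neighbourhood conformally onto a half-disc and reflecting. By Kellogg's theorem, this map can be taken bi-Lipschitz.

Odd reflection creates no measure on the diameter. Indeed, the odd part of a test function vanishes there, so on the half-disc it is a limit of test functions, both uniformly and in $H^1$. We thus obtain a $\La\mu$-system on $\widehat\Omega$ with $\max N=1$. Fix a finite atlas made of such boundary charts and of interior discs. By Lemma \ref{meas}(b),(c), inequality \eqref{had} holds after rescaling on every closed chart disc of radius at most one, with a common $\theta_0$.

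\emph{Discs of fixed size.} Let $B$ be such a disc. Suppose that $\max_{\frac12B}N\ge2^{-n}$, where $\La^{\theta_0}\le n\le\La/2$. Then \eqref{had} with $\tau=2n$ gives $\max_{\frac14B}N\ge2^{-4n}$.

By compactness and connectedness, there is $R_0>0$ with the following property. Any point of $\widehat\Omega$ can be joined to any $z\in K$ by a chain of chart discs $B_1,\dots,B_j$ of bounded length, such that the point lies in $\frac12B_1$, $\frac14B_i\subset\frac12B_{i+1}$, and $B_j=\overline B(z,R_0)$. Start from a point where $N=1$. Writing $M_z(r)=\max_{\overline B(z,r)}N$, we get $M_z(R_0/2)\ge\exp(-C\La^{\theta_0})$.

\emph{Small discs.} Put $n(r)=\max\big(\La^{\theta_0},\log_2(M_z(r)/M_z(r/2))\big)$, so that $n(R_0)\le C\La^{\theta_0}$. As long as $n(r)\le\La/2$, apply \eqref{had} on $B(z,r)$ with $\tau=(1+2/L)n(r)$. With this choice $2^{\tau/L-\tau}M_z(r)<M_z(r/2)$. Hence $M_z(r/2)\le2^{\tau+\tau/L}M_z(r/4)$, and so
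\[
n(r/2)\le(1+4/L)\,n(r).
\]
We reach the radius $\La^{-s}$ in $O(\log\La)$ steps. Since $L=(\log\La)^2$, the quantity $n$ at most doubles along the way. The corollary follows.
\end{proof}

\subsection{From discs to sets of positive mass}
On a disc whose radius is a large negative power of $\La$, the measure $\La\mu$ is small. It remains to prove an inequality of Remez type in that regime. It is essential that its exponent be almost linear in $n$.

\begin{proposition}\label{remez}
Let $\alpha>0$ and $d_1>1$. There are $\eps_0,C>0$ with the following property. Consider a $\nu$-system on $\D$ with $N\le1$, where $\nu(B(z,r))\le\eps_0r^\alpha$. Suppose that $N(z_*)\ge e^{-n}$ for some $n\ge2$ and some $z_*$ with $1/20\le|z_*|\le1/10$. Let $E\subset\overline B(0,1/100)$ be a compact set carrying a measure $\beta$ of mass $m\in(0,1]$, with $\beta(Q)\le\ell_Q^{d_1}$ for all squares $Q$. Then
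\[
\max_EN\ge\exp\big(-Cn\log(n/m)\big).
\]
\end{proposition}

\begin{proof}
Put $\eps=\max_EN$ and
\[
d_2=\frac{1+d_1}2,\qquad s=\frac1{d_1-d_2},\qquad c_*=\frac12\,16^{-2s}.
\]
For a dyadic square $Q$ let
\[
w(Q)=\beta(Q)\ell_Q^{-d_2}\le\ell_Q^{1/s},\qquad\mathcal M(Q)=\max_{\overline B(z_Q,4\ell_Q)}N .
\]
Call $Q$ \emph{full} if $w(Q)>0$ and $w(Q')\le w(Q)$ for all dyadic $Q'\subset Q$.

\emph{Step 1: decay on a full square.} We show that, for small $\eps_0$, every full square with $\ell_Q\le1/200$ satisfies
\begin{equation}\label{decay}
\max_{\overline B(z_Q,\ell_Q)}N\le c_*\mathcal M(Q)+\eps/\eps_0 .
\end{equation}
We may assume $\eps<\eps_0\mathcal M(Q)$. By Green's formula, on $B(z_Q,4\ell_Q)$ each $U_k/\mathcal M(Q)$ differs by at most $C\eps_0$ from a harmonic function $V$ with $|V|\le1$. In particular, $|V|\le C\eps_0$ on $E\cap Q$. Rescale this disc to $B(0,4)$. Since $Q$ is full, $\beta|_Q/\beta(Q)$ becomes a probability measure $\beta'$ on $\overline\D$ with $\beta'(B(z,r))\le Cr^{d_2}$, and $\int|V|\,d\beta'\le C\eps_0$.

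These conditions force $|V|\le c_*/2$ on $\overline\D$ when $\eps_0$ is small. Otherwise, by compactness, a nonzero harmonic function would vanish on the support of a probability measure with the same growth bound. This is impossible, because its zero set has Hausdorff dimension at most one and $d_2>1$. So \eqref{decay} holds.

\emph{Step 2: many chains of squares.} Let $J=\lceil n\rceil+J_0$, where $J_0$ is a large constant. Let $\ell$ be a dyadic number in $[cm/J,2cm/J]$, where $c$ is a small absolute constant. Fewer than $\ell^{-2}/2$ dyadic squares of side $\ell$ meet $E$. So those with $\beta(Q)\ge m\ell^2$ carry mass at least $m/2$. Each has mass at most $\ell$, so there are at least $m/(2\ell)$ of them. We select $J$ of them with mutual distances at least $10\ell$.

Let $Q_0$ be a selected square; it satisfies $w(Q_0)\ge\ell^3$. Given $Q_i$, take the heaviest of its $256$ dyadic subsquares of side $\ell_{Q_i}/16$. Let $Q_{i+1}$ maximize $w$ among the dyadic subsquares of that square. Then $Q_{i+1}$ is full, and
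\[
w(Q_{i+1})\ge w(Q_i)/16,\qquad B(z_{Q_{i+1}},4\ell_{Q_{i+1}})\subset B(z_{Q_i},\ell_{Q_i}).
\]
The first relation gives $\ell_{Q_i}\ge(16^{-i}\ell^3)^s$. The second, together with \eqref{decay}, gives $\mathcal M(Q_i)\le c_*^{i-1}+2\eps/\eps_0$ for $i\ge1$. Hence
\begin{equation}\label{chain}
\ell_{Q_i}^{-2}\mathcal M(Q_i)\le C\ell^{-6s}\big(2^{-i}+16^{2si}\eps\big).
\end{equation}

\emph{Step 3: a rational weight.} Fix $i\ge1$. Let $z_j$ and $r_j$, $1\le j\le J$, be the centres and sides of the $i$-th squares of the $J$ chains. Then $|z_j|\le1/50$. Put $P(z)=\prod_j(z-z_j)^{-1}$. We have
\begin{gather*}
|P(z_*)|\ge8^J,\qquad|P|\le(2.1)^J\ \text{ for }|z|\ge1/2,\\
|P|\le r_j^{-1}\ell^{-J}\ \text{ for }r_j\le|z-z_j|\le2r_j .
\end{gather*}
Take a standard cutoff $\chi$ which is supported in $B(0,3/4)$, vanishes on the discs $B(z_j,r_j)$, and equals one on $B(0,1/2)\setminus\bigcup_jB(z_j,2r_j)$. Let $X=\max\chi|P|N$.

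Apply Lemma \ref{basic}(b) to each $U_k$. Its first term is at most $C\eps_0X$ and can be absorbed. By Lemma \ref{basic}(a), the $L^2$ norm of $2\nabla\chi\cdot\nabla U_k+U_k\Delta\chi$ is at most $C$ on the outer annulus, and at most $Cr_j^{-1}\max_{\overline B(z_j,4r_j)}N$ near $z_j$. Using \eqref{chain}, we find
\[
(8/e)^J\le X\le C(2.1)^J+CJ\ell^{-J-6s}\big(2^{-i}+16^{2si}\eps\big).
\]
If $J_0$ is large, then $(8/e)^J-C(2.1)^J\ge1$. Choose $i\le CJ\log(1/\ell)$ so that the term containing $2^{-i}$ is at most $1/2$. We obtain $\eps\ge\exp(-CJ\log(1/\ell))$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ucp}]
Normalize $\max N=1$. By Lemma \ref{meas}(d), we may assume that $\beta$ has compact support in $\Omega$ and that $\beta(B(z,r))\le Cr^{d_1}$ with $d_1>1$. The compact set
\[
E=\Big\{z\in\supp\beta:\ N(z)\le\frac2{\beta(\Omega)}\int N\,d\beta\Big\}
\]
carries at least half of the mass of $\beta$.

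Let $\alpha$ be given by Lemma \ref{meas}(a) for $\mu$, and put $R=\La^{-2/\alpha}$. There is $z_0\in E$ such that $E_0=E\cap\overline B(z_0,R/100)$ has $\beta(E_0)\ge cR^2$. Rescale $B=B(z_0,R)$ to $\D$. For large $\La$, the measure $\La\mu^B$ and the blow-up of $\beta|_{E_0}$ satisfy the growth conditions of Proposition \ref{remez}. Corollary \ref{discs}, applied at $z_0+3R/40$ with $s=3/\alpha$, provides the point $z_*$ with $n=C\La^{\theta_0}\log\La$. Therefore
\[
\int N\,d\beta\ge c\max_{E_0}N\ge c\exp\big(-C\La^{\theta_0}(\log\La)^2\big).
\]
This proves \eqref{key} for any $\theta\in(\theta_0,1)$.
\end{proof}

\section{Controllability}\label{s:4}

\subsection{Null controllability in dimension larger than one}
Theorem \ref{main} follows by duality from an observability inequality.

\begin{proposition}\label{obs}
Under the assumptions of Theorem \ref{main}(a), there are $C,a>0$ with the following property. If $v^0$ is a finite real combination of eigenfunctions and $v(t)=e^{-t\A}v^0$, then
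\[
\|v(T)\|_\HH\le C\exp(CT^{-a})\int_0^T\!\!\int|v|\,d\beta\,dt,\qquad T>0 .
\]
\end{proposition}

\begin{proof}
Since $\|v(t)\|_\HH$ decreases, it suffices to treat small $T$. Normalize $\|v^0\|_\HH=1$, and denote the double integral by $\mathcal O$.

\emph{Step 1: observation at complex times.} By \eqref{sup}, for each $z$ the entire function $t\mapsto v(t,z)$ is bounded by $C/T$ on the disc $|t-T/2|\le T/4$. It is bounded by $8T^{-1}\int_0^T|v(t,z)|\,dt$ on a compact subset of $[3T/8,5T/8]$ of length at least $T/8$. This subset has logarithmic capacity at least $T/32$. So its harmonic measure in the disc is at least an absolute constant $\vartheta\in(0,1)$ at all points with $|t-T/2|\le T/8$. Put $v^*(z)=\max_{|t-T/2|\le T/8}|v(t,z)|$. The two-constants theorem and H\"older's inequality give
\begin{equation}\label{two}
\int v^*\,d\beta\le CT^{-1}\mathcal O^\vartheta .
\end{equation}

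\emph{Step 2: the system of time derivatives.} Let $\La\ge6/T$ and $K=\lfloor\La T/8\rfloor$, and set
\[
U_k=\sqrt\sigma\,\La^{-k}\partial_t^kv(T/2,\cdot),\qquad\eps=\max_{\overline\Omega}|U_{K+1}| .
\]
The equation for $v$ gives
\[
\Delta U_k=\frac\La\sigma\,U_{k+1}\,\mu+\Big(\frac q\sigma+\frac{\Delta\sqrt\sigma}{\sqrt\sigma}\Big)U_k\,dA .
\]
Hence $U_0,\dots,U_K$ and the constant function $\eps$ form a $\La\widetilde\mu$-system, where $\widetilde\mu=C(\mu+dA|_\Omega)$. By Lemma \ref{meas}(b), $\dim\widetilde\mu>1$.

For $k\le K$, Cauchy's estimates give $|U_k|\le Ck!\,(8/(\La T))^kv^*\le Cv^*$. By \eqref{sup} and the spectral theorem,
\[
\eps\le C\La\Big(\frac{2(K+2)}{e\La T}\Big)^{K+2}\le C\La e^{-\La T/8}.
\]
Theorem \ref{ucp} and \eqref{two} therefore yield
\[
\|v(T)\|_\HH\le C\max|U_0|\le Ce^{\La^\theta}\big(T^{-1}\mathcal O^\vartheta+\La e^{-\La T/8}\big).
\]
Take $\La=T^{-2/(1-\theta)}$ and $a=(1+\theta)/(1-\theta)$, so that $\La T=T^{-a}$ and $\La^\theta=T^{1-a}$. By Young's inequality and homogeneity, for all small $T$ and without any normalization,
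\begin{equation}\label{step}
\|v(T)\|_\HH\le e^{C_1T^{-a}}\int_0^T\!\!\int|v|\,d\beta\,dt+e^{-T^{-a}/10}\|v(0)\|_\HH .
\end{equation}

\emph{Step 3: telescoping.} Put $\omega(T)=e^{-C_1T^{-a}}$, and define $r\in(0,1)$ by $r^{-a}=1+1/(10C_1)$. Let $t_j=r^jT$ and $T_j=t_j-t_{j+1}$. Applying \eqref{step} on $(t_{j+1},t_j)$ gives
\[
\omega(T_j)\|v(t_j)\|_\HH-\omega(T_{j+1})\|v(t_{j+1})\|_\HH\le\int_{t_{j+1}}^{t_j}\!\int|v|\,d\beta\,dt .
\]
Summing over $j\ge0$, we obtain $\omega((1-r)T)\|v(T)\|_\HH\le\mathcal O$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) By Proposition \ref{obs}, the map $v(T-\cdot)\mapsto-\langle u^0,v(T)\rangle_\HH$ is a well-defined linear functional on a subspace of $L^1(dt\otimes\beta)$. Its norm is at most $C\exp(CT^{-a})\|u^0\|_\HH$. By the Hahn--Banach theorem, it is represented by some $f\in L^\infty(dt\otimes\beta)$ with the same bound. Identity \eqref{dual} then gives $u(T)=0$.

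(b) Push the boundary outwards along a small arc of $\Gamma$. This gives a connected $C^2$ domain $\widetilde\Omega\supset\Omega$ with $\partial\Omega\setminus\Gamma\subset\partial\widetilde\Omega$. Extend $\mu$ by zero, and let $\beta$ be the area measure on a disc contained in $\widetilde\Omega\setminus\overline\Omega$. Apply (a) in $\widetilde\Omega$. The restriction to $\Omega$ of the controlled solution satisfies \eqref{weak} with $f=0$. Its trace on $\partial\Omega$ is the required control.
\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
(a) Clearly $\dim\mu_j\ge d_j$. On a grid of mesh $r$, H\"older's inequality gives $\sum_Q(\int_Q\varrho\,dA)^s\le r^{2(s-1)}\|\varrho\|_{L^s}^s$. So $\varrho\,dA$ satisfies \eqref{dim} with $d=2$, and Lemma \ref{meas}(b) applies.

(b) We use the normalization in which the covariance of the field is $\log(1/|z-w|)+O(1)$ locally. The standard moment estimate (see \cite{RV}) reads
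\[
\mathbb E\,\mu(Q)^s\le C\ell_Q^{(2+\gamma^2/2)s-\gamma^2s^2/2},\qquad1<s<4/\gamma^2,\quad\ell_Q\le1 .
\]
It is uniform up to $\partial\Omega$ by Kahane's convexity inequality, since the covariance is at most $\log(1/|z-w|)+C$ everywhere. With $s=1+p$, summation over a grid of mesh $2^{-n}$ gives
\[
\mathbb E\sum_Q\mu(Q)^{1+p}\le C2^{-np(2-\gamma^2(1+p)/2)} .
\]
If $\gamma<\sqrt2$, choose $p$ small and $1<d<2-\gamma^2(1+p)/2$. Then $\sum_n2^{npd}\sum_Q\mu(Q)^{1+p}$ has finite expectation. So \eqref{dim} holds almost surely with this $d$.
\end{proof}

\subsection{Lack of controllability in dimension at most one}
In this subsection $\sigma=1$ and $q=0$. The obstruction comes from eigenfunctions that decay away from the masses at a rate proportional to the eigenvalue.

\begin{lemma}\label{quasi}
Let $\dim\mu>0$ and $\chi\in C_c^\infty(\Omega)$. Suppose that $w_n\in H^1$ solves $-\Delta w_n=\lambda_nw_n\mu$ near $\supp\chi$, where $\lambda_n\to\infty$. Suppose also that, for some $T_0>0$ and all large $n$,
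\[
\|\chi w_n\|_\HH\ge c,\qquad|w_n|\le Ce^{-T_0\lambda_n}\ \text{ on }\supp\nabla\chi .
\]
Then the conclusion of Theorem \ref{neg} holds with this $T_0$.
\end{lemma}

\begin{proof}
Let $u$ be a solution with $f=0$ and $u(T)=0$, and put $y_n(t)=\langle u(t),\chi w_n\rangle_\HH$. By \eqref{weak} and the equation for $w_n$,
\[
y_n'+\lambda_ny_n=-\int w_n(2\nabla u\cdot\nabla\chi+u\Delta\chi)\,dA .
\]
Since $y_n(T)=0$, it follows that
\[
|\langle u^0,\chi w_n\rangle_\HH|\le Ce^{(T-T_0)\lambda_n}\|u\|_{L^2(0,T;H^1)} .
\]
If every $u^0$ could be steered to zero, the sequence $e^{(T_0-T)\lambda_n}\chi w_n$ would be bounded in $\HH$, by the uniform boundedness principle. This is false for $T<T_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
(a) Choose $R>1$ with $\overline B(0,R)\subset\Omega$. Minimize $\int|\nabla w|^2dA$ under the constraint $\int w^2d\mu=1$, among the functions $w=y(r)\cos n\varphi$ in $H^1_0(B(0,R))$. By rotation invariance, a minimizer $w_n=y_n(r)\cos n\varphi$ is an eigenfunction in this disc, and we may take $y_n\ge0$.

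The eigenvalues $\lambda_n$ tend to infinity, since the $w_n$ are orthogonal. The trial function $y=(1-n|r-1|)_+$ shows that $\lambda_n\le Cn$. The constraint gives $y_n(1)\le C$. For $1<r<R$ and large $n$,
\[
(r\partial_r)^2y_n=(n^2-\lambda_nr^2)y_n\ge(n/2)^2y_n .
\]
The maximum principle gives $y_n\le Cr^{-n/2}$ there. Lemma \ref{quasi} applies with any cutoff $\chi\in C_c^\infty(B(0,R))$ equal to one near $\overline\D$.

(b) Let $P(z)=z^2+c$, let $P^n$ be its iterates, and let $G_c=\lim2^{-n}\log^+|P^n|$. The convergence is locally uniform, and $G_c>0$ outside the filled Julia set $K$. The equilibrium measure $\mu$ of $K$ is balanced \cite{Br}:
\begin{equation}\label{bal}
\int\sum_{P(w')=w}\phi(w')\,d\mu(w)=2\int\phi\,d\mu .
\end{equation}
In particular, it is even and $P$-invariant. Its potential $G_c$ is H\"older continuous \cite[Chapter VIII]{CG}. Hence $\mu(B(z,r))\le Cr^\alpha$ for some $\alpha>0$, and $\dim\mu>0$.

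The operator with kernel $-\frac1{2\pi}\log|z-w|$ is compact and self-adjoint on $L^2(\mu)$, and it preserves odd functions. It is positive on them, because a nonzero measure of total mass zero has positive logarithmic energy. So there are $\lambda>0$ and an odd function $v$ with $\|v\|_\HH=1$ such that
\begin{equation}\label{eig}
v(z)=-\frac\lambda{2\pi}\int\log|z-w|\,v(w)\,d\mu(w).
\end{equation}
This formula defines $v$ on $\C$ as a continuous function in $H^1_{\rm loc}$, with $-\Delta v=\lambda v\mu$ and $v(z)=O(1/|z|)$ at infinity.

We now compose with $P$, as is done for intrinsic Laplacians on Julia sets in \cite{FS}. We have $|P(z)-w|=\prod_{P(w')=w}|z-w'|$. By \eqref{bal}, the function $v\circ P$ therefore satisfies \eqref{eig} with $2\lambda$ in place of $\lambda$. By induction, $w_n=v\circ P^n$ satisfies
\[
-\Delta w_n=2^n\lambda\,w_n\mu,\qquad\|w_n\|_\HH=1 .
\]
On a compact set disjoint from $K$ we have $|P^n|\ge\exp(c'2^n)$ for large $n$, with $c'>0$. There $|w_n|\le C\exp(-c'2^n)$. Lemma \ref{quasi} applies with any cutoff $\chi$ equal to one near $K$.

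It remains to identify the dimensions. For $c=0$, the measure $\mu$ is the normalized length on the unit circle, and $\dim\mu=1$. If $G_c(0)>0$, then $P$ is expanding on its Julia set, and $\mu$ is its measure of maximal entropy. The entropy is $\log2$, and the Lyapunov exponent is $\log2+G_c(0)$ \cite{Pr}. For a Gibbs measure of a conformal expanding map, the $L^s$-dimension tends, as $s\downarrow1$, to the entropy divided by the Lyapunov exponent \cite{PW}. Hence
\[
\dim\mu=\frac{\log2}{\log2+G_c(0)} .
\]
The function $c\mapsto G_c(0)$ is continuous, vanishes at $0$, and tends to infinity with $|c|$. So every value in $(0,1)$ is attained.
\end{proof}

\end{document}
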